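# HIGH-CONFIDENCE MINIMAX OPTIMALITY OF THE RESIDUAL METHOD ON SYMMETRIC CONVEX CLASSES UNDER STRONG BOUNDED NOISE OF VARYING LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image on $N$ pixels is observed in noise that has known bounds, exceeds the contrast, and follows an unknown law which may vary from pixel to pixel. Each error is assumed to come within $t$ of either bound with conditional probability at least $\varepsilon t^\alpha$, where $\varepsilon\le1/40$. Minimization of an even convex stabilizing functional under the error bounds is proved to be minimax on every level set of the functional and in every norm, up to a factor depending only on $\alpha$. The permitted probability of failure is $e^{-s}$, where $s\ge10$ is at least an entropy bound of the class. The same holds at confidence $3/4$ if the noise assumption may be violated by a mean total amount $s$. For arbitrary classes, two-sided high-confidence bounds are obtained, with a change of constants in the noise assumption. For planar images of bounded variation, with $\alpha=1$ and $\varepsilon$ fixed, the optimal $L_1$ error is $N^{-1/4}$ up to a logarithm, although independent uniform noise permits $N^{-1/3}$.

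## 1. INTRODUCTION

In electron-beam diagnostics the noise is stronger than the signal, and little is known about its law at a given point. For this situation Dubonos, Gaifullin and Ushakov [1] proposed the residual method: among all images that agree with the readings within the error bounds, choose one that minimizes a stabilizing functional $T$. They proved strong consistency under a weak assumption. The errors may be dependent and differently distributed, provided each has some chance of approaching its bounds. Their proof uses only that the estimate fits the data and lies in a level set of $T$. We ask whether another method can do substantially better under this kind of assumption.

For deterministic errors, any estimate that fits the data is optimal within a factor of two [2, 3]. That is of no help here, since strong worst-case noise hides the image completely. For random errors of known law, the optimal rate is governed by metric entropy [4, 5], and methods that fit the data can miss it, even on convex classes [6–8]. General optimality results for least squares use a confidence level matched to the error of least squares itself [9]. For bounded or one-sided noise, optimal rates are known for smoothness classes [10, 11] and for finite-dimensional linear systems [12, 13]. The Chebyshev fit can already be suboptimal in linear regression [14].

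We show that, under a quantitative form of the assumption of [1], the residual method is optimal in order on **every** symmetric convex class and in **every** seminorm (Theorem 1). The noise must exceed the contrast, and its probability of approaching the bounds must have a power lower bound. The failure probability must be at most $e^{-\max(10,D)}$, where $D$ solves the usual entropy equation of the class. The method needs neither the radius of the class, nor the constants in the power bound, nor the loss.

Theorem 2 gives the same conclusion at ordinary confidence when the noise assumption may be violated by a mean total amount of at least $\max(10,D)$. Theorem 3 treats arbitrary classes at high confidence, including images with finitely many values, and Theorem 4 shows that some entropy restriction is then necessary. Theorem 5 shows that a varying noise law can change the exponent of the optimal rate. We do not settle whether Theorem 1 holds with a constant factor at ordinary confidence.

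The lower bounds rest on one construction. An error close to its bound is informative, and the assumption permits extra errors of this kind. We place them so that they imitate the informative errors of another image. Apparently helpful data are known to be harmful in other problems: they shift the threshold in community detection [15] and defeat optimal classifiers, while empirical risk minimization keeps its guarantee [16]. Our construction is also related to the symmetrization of arbitrarily varying channels [17].

## 2. DEFINITIONS AND AUXILIARY RESULTS

Let $E$ be a set of $N$ pixels, read in a fixed order. As in [1], the reading at $x$ is

$$n(x)=(1+e(x))f(x)+k(x),\qquad -a_2\le e(x)\le a_1,\quad -b_2\le k(x)\le b_1,$$

with known $a_i\in[0,1)$ and $b_i\ge0$. The brightness lies in a known interval $[f_0,f_1]$, $0\le f_0<f_1$. Put

$$q_1=(n-b_1)/(1+a_1),\qquad q_2=(n+b_2)/(1-a_2).$$

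A brightness $t$ can produce a reading if and only if $q_1\le t\le q_2$. We then call the two *compatible*. Throughout, the noise is strong in the following sense:

(a) $(1-a_2)f_1-b_2\le(1+a_1)f_0+b_1$.

Change the scale of $f,q_1,q_2$ affinely so that the brightness interval becomes $J=[-1/2,1/2]$. An *image* is a function $E\to J$. It is *feasible* if it is compatible with the readings at all pixels.

For $t\in J$, let $\ell^+(t)$ be the reading with $q_2=t$, and let $\ell^-(t)$ be the reading with $q_1=t$. By (a), for $v\in J$ and a sign $\sigma$,

$$\ell^\sigma(t)\text{ is compatible with }v\iff\sigma(v-t)\le0. \tag{1}$$

If $\sigma t>1/2$, put $\ell^\sigma(t)=\ell^\sigma(\sigma/2)$, so that (1) remains true. The reading $\ell^+(1/2)$ is compatible with all of $J$, and we call it *blank*.

A *profile* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,1/2]$ with $\psi(0)=0$. Write

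$$\Psi(u)=\sum_{x\in E}\psi(|u(x)|),\qquad \psi_*(t)=\psi(t/2)/10 .$$

For a source image $f$ let $\gamma^+=q_2-f$ and $\gamma^-=f-q_1$. A law of the readings belongs to $\mathcal N(\psi)$ if

(b) $\gamma^\pm(x)\ge0$ almost surely for every $x$;

(c) for every $x$, both signs and all $t\in[0,1]$,

$$P(\gamma^\pm(x)\le t\mid\text{earlier readings})\ge\psi(t).$$

The subclass with independent readings is denoted by $\mathcal N_0(\psi)$. Condition (c) is the assumption of [1] in quantitative form, imposed on the total error. We do not require the errors to be centred, or $e$ to be independent of $k$. In [1] one conditions on arbitrary sets of other pixels, which gives a class between $\mathcal N_0$ and $\mathcal N$.

Fix any seminorm $\|\cdot\|$ on $\mathbb R^E$. For a class $K$ of images and $s>0$, define three errors.

- $R(K,\psi,s)$ is the infimum of $\rho$ for which some estimate $\Phi$ satisfies $P(\|\Phi-f\|>\rho)\le e^{-s}$ for all $f\in K$ and all laws in $\mathcal N(\psi)$.
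- $R_0(K,\psi,s)$ is defined in the same way with $\mathcal N_0(\psi)$.
- $r(K,\psi,s)$ is the infimum of $\rho$ for which $P(\text{some feasible }g\in K\text{ has }\|g-f\|>\rho)\le e^{-s}$ for all $f\in K$ and all laws in $\mathcal N(\psi)$.

For Borel classes, the events of existence used here are analytic, and the required choices can be made universally measurable by the Jankov–von Neumann theorem. We take probability spaces to be complete and estimates to be universally measurable. Then $R_0\le R\le r$.

The *residual estimate* $F$ is any feasible image minimizing a lower semicontinuous functional $T$. Since $f$ is feasible, $T[F]\le T[f]$. Hence $r$ bounds the error of $F$ on all the level sets $\{g:T[g]\le c\}$ simultaneously.

A number $D\ge1$ is an *entropy bound* for $(K,\psi)$ if $K$ can be divided into at most $e^D$ Borel *cells*, with $\Psi(g-g')\le D$ inside each cell. For $\psi(t)=\varepsilon t^\alpha$, this corresponds to the equation $D\asymp H(\delta)\asymp\varepsilon N\delta^\alpha$, where $H$ is the metric entropy in the normalized $\ell_\alpha$ distance; compare [4, 5].

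Finally, let $\eta(x)$, $x\in E$, be independent variables in $(0,\infty]$ with $P(\eta(x)\le t)=\psi(t)$. For an image $f$ and a Borel set $L$ of images put

$$\pi(f,L)=\min_{\sigma\in\{-1,1\}^E}P\bigl(\sigma(g-f)\le\eta\text{ for some }g\in L\bigr).$$

Products and inequalities are understood pixelwise.

**Lemma 1.** *If the source image is $f$ and the law belongs to $\mathcal N(\psi)$, then $L$ contains a feasible image with probability at most $\pi(f,L)$.*

PROOF. Fix $\sigma$ and let $G(x)=\min(\gamma^{\sigma(x)}(x),1)$. A feasible $g$ satisfies $\sigma(g-f)\le G$. The existence of such a $g$ in $L$ is an increasing event in $G$. By (c), the conditional law of $G(x)$ given the earlier readings is stochastically smaller than the law of $\eta(x)$. Replace the $G(x)$ by independent $\eta(x)$ one at a time, starting from the last pixel. No replacement decreases the probability. ∎

The next lemma is the main step. It shows that if each of two small sets can fit the noise around the other, then no method distinguishes them reliably.

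**Lemma 2.** *Let $D\ge1$ and $p>0$. Let $f,g$ be images and $L_0,L_1$ Borel sets of images such that $\pi(f,L_1)\ge p$ and $\pi(g,L_0)\ge p$. Suppose that*

$$\Psi(A-f)\le D,\qquad \Psi(B-g)\le D,\qquad \|A-B\|>2\rho$$

*for all $A\in L_0$, $B\in L_1$. Then for every estimate $\Phi$ there are a source image in $L_0\cup L_1$ and a law in $\mathcal N_0(\psi_*)$ under which the error of $\Phi$ exceeds $\rho$ with probability greater than $pe^{-8D}$.*

PROOF. Choose signs $\sigma(x)$ with $\sigma(g-f)\ge0$. Let $\eta,\eta',\zeta$ be independent copies of the field defined above. Consider the events

$$\Gamma=\{\sigma(B-f)\le\eta\text{ for some }B\in L_1\},\qquad 
\Gamma'=\{\sigma(g-A)\le\eta'\text{ for some }A\in L_0\}.$$

Each has probability at least $p$. On these events select such images $B=B(\eta)$ and $A=A(\eta')$.

Form auxiliary readings $y(x)$ by choosing, independently at each pixel and with equal probabilities, one of the five options

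$$\ell^{\sigma}(f+\sigma\eta),\quad \ell^{-\sigma}(g-\sigma\eta'),\quad \ell^{-\sigma}(f-\sigma\zeta),\quad \ell^{\sigma}(g+\sigma\zeta),\quad\text{blank}. \tag{2}$$

We first estimate the probability that $y$ is compatible with both $A$ and $B$. Work conditionally on $\Gamma\cap\Gamma'$. Call a pixel *exceptional* if at least one of the inequalities

$$\eta<|A-f|,\qquad \eta'<|B-g|,\qquad \zeta<|A-f|,\qquad \zeta<|B-g| \tag{3}$$

holds there. At any other pixel, all five options are compatible with both images. Indeed, the first is compatible with $B$ and the second with $A$ by the selection. The remaining cases follow from (1), the failure of (3), and $\sigma(g-f)\ge0$.

Let $Z$ be the number of exceptional pixels. The three fields remain independent under the conditioning. Since $\Gamma$ is increasing, $P(\Gamma\mid\eta(x)=t)$ is nondecreasing in $t$. Consequently

$$P(\eta(x)<t\mid\Gamma)\le\psi(t).$$

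The image $A$ depends only on $\eta'$. Hence the expected number of pixels satisfying the first inequality in (3) is at most $D$. The same argument applies to the other three, so $\mathbb E(Z\mid\Gamma\cap\Gamma')\le4D$.

If the blank option is chosen at every exceptional pixel, then $y$ is compatible with both images. By Jensen's inequality this has conditional probability at least $5^{-4D}$.

The value $\Phi(y)$ is farther than $\rho$ from at least one of $A,B$. The construction is symmetric, so we may suppose that

$$P\bigl(y\text{ is compatible with }A,\ \|\Phi(y)-A\|>\rho\ \big|\ \Gamma\cap\Gamma'\bigr)\ge\tfrac12\,5^{-4D}.$$

Fix a value of $\eta'$ in $\Gamma'$ for which this bound holds conditionally on $\Gamma$, and then remove the conditioning on $\Gamma$. Now $A$ is a fixed image, the readings $y(x)$ are independent, and

$$P\bigl(y\text{ is compatible with }A,\ \|\Phi(y)-A\|>\rho\bigr)\ge\tfrac p2\,5^{-4D}. \tag{4}$$

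It remains to turn $y$ into admissible readings of $A$. Put $w=|A-f|$ and define $n(x)$ independently at each pixel as follows. With probability $\psi(w(x))/10$ each, take $\ell^+(A(x))$ or $\ell^-(A(x))$. Otherwise keep $y(x)$ if it is compatible with $A(x)$, and replace an incompatible $\ell^\pm(t)$ by $\ell^\pm(A(x))$.

Condition (b) holds for the source image $A$. To check (c), fix a sign and $t\in[0,1]$.

If $w(x)\ge t/2$, then $\gamma^\pm(x)=0$ with probability at least $\psi(t/2)/10$.

If $w(x)<t/2$, note that one of the first and third options in (2) has the required sign. With probability at least $\frac45\cdot\frac15\psi(t/2)$, this option is chosen, its variable $\eta(x)$ or $\zeta(x)$ is at most $t/2$, and the "otherwise" case occurs. Then $\gamma^\pm(x)\le t/2+w(x)\le t$.

Thus the law of $n$ belongs to $\mathcal N_0(\psi_*)$. Given any $y$ compatible with $A$, we have $n=y$ with probability at least

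$$\prod_x\bigl(1-\psi(w(x))/5\bigr)\ge e^{-2D/5}.$$

Together with (4) and $4\ln5+2/5+\ln2<8$, this gives the assertion. ∎

In a class with enough symmetry, one of the two sets can be obtained from the other by reflection.

**Lemma 3.** *Let $D\ge1$, $s\ge10D$ and $\rho>R_0(K,\psi_*,s)$. Let $L\subseteq K$ be a Borel set with $\Psi(g-g')\le D$ for all $g,g'\in L$. Then:*

1. *$\|g-g'\|\le2\rho$ for all $g,g'\in L$.*
2. *If $f$ is an image such that $f+L-L\subseteq K$ and $\|g-f\|>4\rho$ for all $g\in L$, then $\pi(f,L)\le e^{8D-s}$.*

PROOF. Suppose that $\|g-g'\|>2\rho$. Apply Lemma 2 to $L_0=\{g\}$ and $L_1=\{g'\}$, with both reference images equal to $g$. Here $\pi(g,L_0)=1$ and

$$\pi(g,L_1)\ge\prod_x\bigl(1-\psi(|g(x)-g'(x)|)\bigr)\ge e^{-2D}.$$

So every estimate fails with probability greater than $e^{-10D}\ge e^{-s}$ for some image and law. This contradicts the choice of $\rho$ and proves the first assertion.

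For the second, we may assume that $p=\pi(f,L)>0$. Fix $g\in L$ and put

$$L_1=L,\qquad L_0=f+g-L .$$

An element $A=f+g-B'$ of $L_0$ satisfies $A-g=-(B'-f)$. Reversing the signs in the definition of $\pi$ gives $\pi(g,L_0)=p$. Also $\Psi(A-f)=\Psi(g-B')\le D$. For $B\in L_1$, the first assertion yields

$$\|B-A\|\ge\|B-f\|-\|B'-g\|>2\rho .$$

Lemma 2 now gives $pe^{-8D}<e^{-s}$. ∎

## 3. OPTIMALITY OF THE RESIDUAL ESTIMATE

**THEOREM 1.** *Assume (a), and let $\psi(t)=\min(\varepsilon t^\alpha,1/2)$, where $\alpha>0$ and $0<\varepsilon\le1/40$. Let $K=-K$ be a closed convex class of images with entropy bound $D$. Then for every seminorm and every $s\ge10$,*

$$R_0(K,\psi,s)\le R(K,\psi,s)\le r(K,\psi,s)\le C_\alpha\max(1,D/s)^{1/\alpha}\,R_0(K,\psi,s), \tag{5}$$

*where $C_\alpha$ depends only on $\alpha$. In particular, if $T$ is even and convex, then $F$ is minimax within the factor $C_\alpha$ on each level set of $T$, for all $s\ge\max(10,D)$.*

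PROOF. Put $\lambda=\max(3,\,2\cdot20^{1/\alpha})$ and $\varphi(t)=\psi(\lambda t)$. Since $\varepsilon\le1/40$,

$$\varphi_*(t)\ge2\psi(t),\qquad0\le t\le1. \tag{6}$$

We shall prove that for every integer $m\ge10D/s$,

$$r(K,\psi,ms/10)\le4\lambda m^{1/\alpha}R_0(K,\varphi_*,s). \tag{7}$$

By (6), $R_0(K,\varphi_*,s)\le R_0(K,\psi,s)$. So (7) with $m=\lceil10\max(1,D/s)\rceil$ gives (5), with $C_\alpha=4\lambda\cdot11^{1/\alpha}$.

Let $\rho>R_0(K,\varphi_*,s)$ and $\mu=\lambda m^{1/\alpha}$. Fix $f\in K$ and a cell. Let $L$ consist of those $g$ in the cell for which $\|g-f\|>4\mu\rho$. For $g,g'\in L$,

$$\sum_x\varphi\bigl(|g(x)-g'(x)|/\mu\bigr)=\Psi(g-g')/m\le s/10 .$$

Since $K$ is symmetric and convex and $\mu\ge3$, both $L/\mu$ and $(f+L-L)/\mu$ lie in $K$. Apply Lemma 3 to $f/\mu$ and $L/\mu$, with the profile $\varphi$ and with $s/10$ in place of $D$. We obtain signs $\sigma$ such that

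$$P\bigl(\sigma(g-f)\le\xi\text{ for some }g\in L\bigr)\le e^{-s/5}, \tag{8}$$

where the $\xi(x)$ are independent and $P(\xi(x)\le t)=\varphi(t/\mu)=\psi(t)/m$ for $t\le1$.

Take the pixelwise minimum of $m$ independent copies of $\xi$. If the event in (8) holds for this minimum, it holds for every copy, so its probability is at most $e^{-ms/5}$. On $[0,1]$, the distribution function of the minimum is at most $\psi$. The event is increasing and depends only on $\min(\xi,1)$. Therefore, for the original profile $\psi$,

$$\pi(f,L)\le e^{-ms/5}.$$

There are at most $e^D\le e^{ms/10}$ cells. Lemma 1 and summation over the cells prove (7). ∎

The seminorm in Theorem 1 may be the uniform norm or the absolute value of a linear functional. It may also be $g\mapsto\|H^{-1}g\|$ for an invertible linear blur $H$, so the theorem covers linear inverse problems with the same constant.

We next replace high confidence by stability with respect to (c). Say that a law has *defect at most $s$* if it satisfies (b) and

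$$P(\gamma^\pm(x)\le t\mid\text{earlier readings})\ge\psi(t)-\Delta(x)\quad(0\le t\le1),\qquad \mathbb E\sum_x\Delta(x)\le s,$$

where $\Delta(x)\ge0$ is a function of the earlier readings. For example, (c) may fail entirely on a fraction $s/(\varepsilon N)$ of the pixels. Define $R^\Delta(s)$ and $r^\Delta(s)$ as $R$ and $r$, but over all laws with defect at most $s$ and with failure probability $1/4$.

**THEOREM 2.** *Under the assumptions of Theorem 1, for every $s\ge10$,*

$$R^\Delta(s)\le r^\Delta(s)\le C'_\alpha\max(1,D/s)^{1/\alpha}R^\Delta(s),$$

*where $C'_\alpha$ depends only on $\alpha$.*

PROOF. The left inequality is immediate. For the right one it suffices to prove

$$R_0(K,\varphi_*,s)\le R^\Delta(s),\qquad r^\Delta(s)\le r(K,\psi,41s), \tag{9}$$

and to use (7) with $m=\lceil410\max(1,D/s)\rceil$.

The first inequality in (9) uses conditioning and relative entropy, as in Marton's argument [18]. Suppose that an estimate fails with probability greater than $e^{-s}$ under some $P\in\mathcal N_0(\varphi_*)$. Let $Q$ be $P$ conditioned on failure. Its relative entropy with respect to $P$ is less than $s$. Let $\Delta(x)$ be the relative entropy of the $Q$-law of $n(x)$, given the earlier readings, with respect to its $P$-law. The chain rule gives $\mathbb E_Q\sum\Delta(x)<s$.

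Let $p$ and $q$ be the probabilities of $\{\gamma^\pm(x)\le t\}$ under the $P$-law and the conditional $Q$-law. The variational inequality for relative entropy, applied to minus the indicator of this event, gives

$$\Delta(x)\ge-q-\ln\bigl(1-(1-e^{-1})p\bigr)\ge p/2-q\ge\psi(t)-q .$$

The last step uses (6). Thus $Q$ has defect at most $s$, and the estimate fails under $Q$ with probability one. This proves the first inequality.

Now let $Q$ be any law with defect at most $s$. We may assume $\Delta\le\varepsilon$. Generate readings from $Q$ in order, but before each pixel $x$ switch with probability $4\Delta(x)$. From the first switch onward, use $\ell^+(f)$ or $\ell^-(f)$ with equal probabilities at each pixel. The resulting law $P$ belongs to $\mathcal N(\psi)$, because

$$(1-4\Delta)(\psi(t)-\Delta)+2\Delta\ge\psi(t),\qquad 0\le t\le 1.$$

Given the $Q$-readings, no switch occurs with probability $\prod(1-4\Delta(x))\ge\exp(-5\sum\Delta(x))$. Hence, for every event $G$,

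$$Q(G)\le Q\Bigl(\sum\Delta(x)>8s\Bigr)+e^{40s}P(G)\le\tfrac18+e^{40s}P(G).$$

If $P(G)\le e^{-41s}$, this is less than $1/4$. The second inequality follows. ∎

We now drop convexity and allow any profile. Let $K_1,K_2,\dots$ be the cells of a class $K$, and put

$$p_{ij}=\sup_{f\in K_i}\pi(f,K_j),$$

$$\omega(s)=\sup\{\|f-g\|:\ f\in K_i,\ g\in K_j,\ p_{ij}>e^{-s},\ p_{ji}>e^{-s}\}.$$

Thus $\omega$ is the largest distance between images from two cells, each of which can fit the noise around the other. Its definition involves only the independent field $\eta$.

**THEOREM 3.** *Assume (a). Let $\psi$ be any profile and $K$ any Borel class of images with entropy bound $D$. Then for every $s>0$,*

$$R(K,\psi,s)\le\omega(s+D)\le6R_0(K,\psi_*,s+10D). \tag{10}$$

*If all elements of $K+K-K$ are images, then also*

$$r(K,\psi,s)\le4R_0(K+K-K,\psi_*,s+10D). \tag{11}$$

PROOF. We construct an estimate by comparing cells, in the manner of [4]. Call a cell feasible if it contains a feasible image. Choose a feasible cell $K_j$ such that $p_{jl}>e^{-s-D}$ for every feasible cell $K_l$, and return a fixed element of it. If there is no such cell, return any fixed image.

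Let $f\in K_i$. By Lemma 1, except with probability $e^{-s}$, every feasible $K_l$ satisfies $p_{il}>e^{-s-D}$. In that case $K_i$ qualifies, so some cell $K_j$ is chosen. Both cells are feasible, so both $p_{ij}$ and $p_{ji}$ exceed $e^{-s-D}$. This proves the first inequality in (10).

Let $\rho>R_0(K,\psi_*,s+10D)$. By Lemma 3, every cell has diameter at most $2\rho$. Suppose that $p_{ij},p_{ji}>e^{-s-D}$, and choose $f\in K_i$, $g\in K_j$ with $\pi(f,K_j),\pi(g,K_i)>e^{-s-D}$. Some $A\in K_i$ and $B\in K_j$ must satisfy $\|A-B\|\le2\rho$. Otherwise Lemma 2 would force a failure probability greater than $e^{-s-9D}$. Hence $\omega(s+D)\le6\rho$.

Finally, let $\rho>R_0(K+K-K,\psi_*,s+10D)$ and $f\in K$. Apply Lemma 3 in the class $K+K-K$ to $L=\{g\in K_j:\|g-f\|>4\rho\}$. It gives $\pi(f,L)\le e^{-s-2D}$. Lemma 1 and summation over $j$ prove (11). ∎

Inequality (11) applies to any even subadditive functional $T$, since for $K=\{g:T[g]\le c,\ |g|\le1/6\}$ the class $K+K-K$ consists of images with $T\le3c$. One example is the number of neighbouring pairs of pixels with different values, which suits the piecewise constant images that motivated [1].

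In this generality, the term $10D$ in (11) cannot be replaced by $o(D)$, whatever constant replaces 4. From here on we use the norm

$$\|u\|=N^{-1}\sum_x|u(x)|$$

and the profile $\psi(t)=\min(\varepsilon t,1/2)$.

**THEOREM 4.** *Assume (a). For every $C\ge1$ there are $\varepsilon,c>0$ such that, for all large $N$, some finite class $K$ with entropy bound $D=\varepsilon N$ satisfies*

$$r(K,\psi,1)>C\,R(K+K-K,\psi_*,1+cD).$$

PROOF. Let $h=1/30$ and $0<\theta<1/(60C)$. To every $S\subseteq E$ with $|S|\le2\varepsilon N$ we assign a set $Z_S\subseteq E$, so that:

- $|Z_S|\le2\theta N$;
- for any three distinct indices $S$, the corresponding sets $Z_S$ divide $E$ into eight parts of size at least $\theta^3N/2$.

To obtain these sets, include each pixel in each $Z_S$ independently with probability $\theta$. By Chernoff's bounds, each size requirement fails with probability at most $e^{-\theta^3N/8}$. There are at most $(e/2\varepsilon)^{2\varepsilon N}$ indices. So all requirements can be met if $\varepsilon$ is small and $N$ is large. We also take $\varepsilon\le\theta^3/24$.

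Let $u_S$ equal $0$ on $S$, $5h$ on $Z_S\setminus S$, and $h$ elsewhere. Let $K$ consist of $0$ and all the $u_S$. All elements of $K+K-K$ are images, and a single cell shows that $\varepsilon N$ is an entropy bound.

For $f=0$, take independent readings equal to $\ell^+(0)$ or $\ell^-(0)$ with probability $\varepsilon$ each, and blank otherwise. With probability at least $1/2$, the set $S$ of pixels reading $\ell^+(0)$ has at most $2\varepsilon N$ elements. Then $u_S$ is feasible. Hence $r(K,\psi,1)\ge h/2$.

After cancellation, any $f\in K+K-K$ is a sum of $i\le2$ functions $u_S$ minus $j\le1$ functions with a different index. Thus $-5jh\le f\le5ih$. Each of the values $(5i-j)h$ and $(i-5j)h$ is taken on at least $\theta^3N/4$ pixels. By (c) for $\psi_*$, except with probability $2\exp(-\psi_*(h)\theta^3N/4)$,

$$(5i-2)h\le\max q_1\le5ih,\qquad-5jh\le\min q_2\le(3-5j)h .$$

These inequalities determine $i$ and $j$. Since $\|u_S-h\|\le10\theta h$, the constant estimate $(i-j)h$ has error at most $30\theta h<h/(2C)$. The exceptional probability is at most $e^{-1-cD}$ for a suitable $c>0$ and large $N$. ∎

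This class is not convex, so the example does not show that the factor $\max(1,D/s)^{1/\alpha}$ is needed in (5).

## 4. RESTORATION ON A LATTICE

Let $E=\{1,\dots,M\}^d$, where $d\ge2$ and $N=M^d$. Consider the lattice form of the functional used in the experiments of [1],

$$T_1[g]=M^{1-d}\sum_{x\sim y}|g(x)-g(y)|,$$

where the sum is over neighbouring pairs. Let $K$ be the class of images with $T_1\le1$. We fix $\varepsilon\le1/40$. The positive constants $c,C$ below depend only on $d$ and $\varepsilon$.

Functions on the unit cube with supremum norm and total variation at most one have $L_1$ entropy at most $C\delta^{-d}$ at radius $\delta$ [19]. Apply this to step functions, with $\delta=N^{-1/(d+1)}$. It follows that $K$ has an entropy bound $D=CN^{d/(d+1)}$.

**THEOREM 5.** *Assume (a), and let $M$ be large. For $1\le s\le N(M\ln M)^{-1/2}$,*

$$cM^{-1/2}\le R_0(K,\psi,s)\le r(K,\psi,s)\le C(\ln M/M)^{1/2}. \tag{12}$$

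*If instead the errors are known to be additive, independent and uniform on $[-1/(2\varepsilon),1/(2\varepsilon)]$, then some estimate has error at most $CN^{-1/(d+1)}$ on $K$, except with probability $\exp(-N^{d/(d+1)})$.*

PROOF. For the lower bound let $h=(100d\varepsilon M)^{-1/2}$. Assign each pixel independently to one of two disjoint sets $S,S'$, with probability $2\varepsilon h$ each, or to neither. Put

$$A=h1_{S'},\qquad B=h(1-1_S),$$

so that $A\le B$. At each pixel independently, take the reading $\ell^-(A(x))$ or $\ell^+(B(x))$ with equal probabilities.

Given $A$, the readings are independent. For the source image $A$, each of the events $\gamma^-=0$ and $\gamma^+\le h$ has probability at least $1/2$, and $\gamma^+=0$ has probability at least $\varepsilon h$. So the conditional law belongs to $\mathcal N_0(\psi)$. By symmetry the same is true given $B$, for the source image $B$.

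The means of $T_1[A]$ and $T_1[B]$ are at most $4d\varepsilon h^2M=1/25$. For large $M$, with probability at least $4/5$, both images lie in $K$ and $\|B-A\|>h/2$. Hence any estimate errs by more than $h/4$ with conditional probability at least $2/5>e^{-1}$, for some value of $A$ or $B$ in $K$.

For the upper bound let $\partial U$ be the set of neighbouring pairs separated by $U\subseteq E$. At most $2(dN)^l$ sets have $|\partial U|=l$. By (c), the probability that $\gamma^+>t$ on all of a fixed $U$ is at most $e^{-\varepsilon t|U|}$, and likewise for $\gamma^-$. Choose $\tau=2^{-j_0}$ within a factor of two of $(\ln M/M)^{1/2}$. By the union bound, except with probability $e^{-s}$,

$$\varepsilon2^{-j}|U|\le|\partial U|\ln(2dN)+s+\ln(8j_0) \tag{13}$$

holds for all $1\le j\le j_0$, both signs, and all $U$ on which $\gamma^\pm>2^{-j}$.

Let $g\in K$ be feasible and put $u=g-f$. On $U_t=\{u>t\}$ we have $\gamma^+>t$. Moreover,

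$$\int_0^1|\partial U_t|\,dt\le M^{d-1}T_1[u]\le2M^{d-1}.$$

For $\tau\le t<1$ apply (13) with $t/2<2^{-j}\le t$, and integrate:

$$\|u_+\|=\frac1N\int_0^1|U_t|\,dt\le\tau+\frac{4\ln(2dN)}{\varepsilon M\tau}+\frac{2(s+\ln(8j_0))\ln(1/\tau)}{\varepsilon N}.$$

The negative part of $u$ satisfies the same bound. This proves (12).

For uniform errors take a $\delta$-net of $K$, $\delta=N^{-1/(d+1)}$, with at most $e^{CN\delta}$ elements. Choose the element that is incompatible with the fewest readings. For a fixed $g$, this number is a sum of independent indicators with mean $\varepsilon N\|g-f\|$.

Let $v\ge8$ be a constant. By Chernoff's bounds, the element nearest to $f$ has fewer than $v\varepsilon N\delta/2$ incompatible readings, except with probability $e^{-v\varepsilon N\delta/8}$. Each element farther than $v\delta$ from $f$ has more than this number, with the same bound on the exceptional probability. A union bound, with $v$ large enough, completes the proof. ∎

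The range of $s$ in (12) contains $D$. So in this example the confidence required by Theorem 1 costs at most a logarithmic factor. Two fixed images at distance $s/(\varepsilon N)$ are distinguished with failure probability at most $e^{-s}$ by checking feasibility. At $s=D$, a comparison of two fixed images therefore gives only the order $N^{-1/(d+1)}$, well below the true error.

In the plane, knowledge of the uniform noise law permits the error $N^{-1/3}$. When only (b) and (c) are known, no method improves on the order $N^{-1/4}$, and the residual method with $T_1$ attains this order up to the factor $(\ln N)^{1/2}$.
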